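# Posterior Drift Caps the Usable Smoothness in Domain Adaptation for the Controlled Discovery Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controlled discovery rate (CDR) criterion seeks the most powerful classifier that flags a fraction α of a target population. Scott (2019) showed that its solution is immune to covariate shift combined with monotone posterior drift. We ask whether the rate at which that solution can be learned is immune too. We determine the minimax rate, up to logarithms, for every Hölder smoothness β of the target posterior, with no target labels and no continuity of the drift. It is the classical rate with β replaced by $\min\{\beta,\max(s_0,\gamma d/\kappa)\}$. Here $d$ is the dimension, κ is the margin exponent, and γ measures the overlap of the covariate distributions. The cap $s_0$ equals $\min(2,d)$ for targets in the interior of the source domain, and 1 for targets that may reach its boundary. Thus two shifts that are separately harmless can jointly cost a power of the sample size.

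## 1 Introduction

In semi-supervised domain adaptation, labels are available only from a source distribution, while performance is judged on a target distribution. Scott (2019) observed that the CDR criterion uses the target posterior only through the ordering it induces. An unknown increasing distortion of the posterior therefore leaves the optimal classifier unchanged, however much the covariate distributions differ.

An increasing distortion preserves order, but it need not preserve smoothness. The target posterior may be very smooth while the source posterior, which generates the labels, is discontinuous. We determine how much of the target's smoothness a learner can still use.

### 1.1 Notation

Let $\mathcal X=[0,1]^d$. The source $P$ and target $Q$ are distributions on $\mathcal X\times\{0,1\}$, with marginals $P_X,Q_X$ and posteriors $\eta_P,\eta_Q$ defined on all of $\mathcal X$. We write vol for Lebesgue measure and $B(x,r)$ for a Euclidean ball.

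The Hölder class $H(\beta,L)$ consists of the functions $\mathcal X\to[0,1]$ whose partial derivatives of orders $1,\dots,k=\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $L$. For $s\le\beta$ we have $H(\beta,L)\subset H(s,dL)$. Constants $c,C>0$ depend only on the parameters of the model and may change from line to line.

### 1.2 Objective

The learner receives $m$ labeled draws from $P$ and $n$ unlabeled draws from $Q_X$, all independent. For $\alpha\in(0,1)$, the CDR criterion is optimized by
$$G=\{\eta_Q\ge\tau\},\qquad\text{where } Q_X(G)=\alpha .$$
Following Scott, we assess an estimate $\widehat G$ by $Q_X(\widehat G\triangle G)$. This controls the errors in both power and discovery rate.

### 1.3 Rough Posterior Drift

Covariate shift with posterior drift means that $\eta_P=\phi\circ\eta_Q$ for a strictly increasing φ, while $P_X$ and $Q_X$ may differ. A nearly constant φ precludes any uniform rate, so we quantify the increase.

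**(D)** $\eta_P=\phi\circ\eta_Q$, where $\phi(t')-\phi(t)\ge\lambda(t'-t)$ for all $t<t'$.

The drift φ is unknown and may have jumps. We extend it to $\mathbb R$ with slope λ outside $[0,1]$.

### 1.4 Contributions

We find the minimax rate for CDR under (D) at every smoothness, and hence the exact condition under which the drift changes the exponent. To our knowledge, the saturation at smoothness $\min(2,d)$ has not been observed before. We also find the minimax sup-norm rate for $\eta_P$ under bi-Lipschitz drift. It shows that an analysis through sup-norm accuracy, such as Scott's, cannot give the optimal CDR rate in general.

### 1.5 Outline

Section 2 states the main theorem and Section 3 reviews related work. Section 4 constructs the estimators, and Section 5 compares the costs of the two shifts. Section 6 concludes. The appendix contains the proofs.

## 2 The Minimax Rate for the CDR Criterion

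The target lives on a set $\mathcal X_0$, for which we consider two cases:

- the *interior case*, $\mathcal X_0=[1/4,3/4]^d$, where we put $s_0=\min(2,d)$;
- the *boundary case*, $\mathcal X_0=\mathcal X$, where we put $s_0=1$.

Besides (D), we assume the following.

**(H)** $\eta_Q\in H(\beta,L)$.

**(M)** For some $\tau\in[0,1]$, we have $Q_X(\eta_Q\ge\tau)=\alpha$ and $Q_X(|\eta_Q-\tau|\le t)\le bt^\kappa$ for all $t>0$.

**(O)** $P_X$ has a density between $1/c_0$ and $c_0$ on $\mathcal X$. Moreover, $Q_X(\mathcal X_0)=1$ and $Q_X(E)\le c_0P_X(E)^\gamma$ for all Borel sets $E$.

Condition (M) is Scott's (A) together with the upper half of his (B), expressed on the target scale. The exponent $\gamma\in[0,1]$ in (O) interpolates between his two overlap conditions. At $\gamma=0$ the last inequality is void, leaving only inclusion of supports. At $\gamma=1$ the density ratio is bounded. A bounded $\chi^2$ divergence gives $\gamma=1/2$.

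Let $\mathcal R_{m,n}=\inf_{\widehat G}\sup\mathbb E\,Q_X(\widehat G\triangle G)$, where the supremum is over pairs satisfying (D), (H), (M) and (O).

**Theorem 1.** *Let $\beta,L,\kappa>0$, $\gamma\in[0,1]$ and $0<\lambda\le1/2$, and let $b,c_0$ be sufficiently large. Put*
$$s=\min\Big\{\beta,\ \max\Big(s_0,\frac{\gamma d}{\kappa}\Big)\Big\}.\tag{1}$$
*Then for all $m,n\ge2$,*
$$c\Big(m^{-\frac{\kappa s}{2s+d}}+n^{-1/2}\Big)\le\mathcal R_{m,n}\le C\Big(\Big(\frac{\log^2m}{m}\Big)^{\frac{\kappa s}{2s+d}}+n^{-1/2}\Big).$$
*The lower bound already holds for uniform $P_X$ and drifts with slope in $[2/3,2]$. If the class is restricted to $\phi=\mathrm{id}$, both bounds hold with $s=\beta$.*

The size restrictions on $\lambda,b,c_0$ are needed only for the lower bound.

The cap has a geometric explanation. Suppose that $\eta_Q$ has a wide plateau and a quadratic minimum at nearly the same height. Raise the plateau by ε, and change the drift so that the source posterior on and around the plateau stays the same. The change is then visible only near the minimum, on a set of volume about $\varepsilon^{d/2}$. It is undetectable if $m\varepsilon^{2+d/2}$ is small, however large β is. Yet it can reverse the order of the two regions, and covariate shift can put substantial target mass on both. The upper bound shows that no obstruction is worse than this type.

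## 3 Related Work

**The CDR criterion.** Adapting an argument of Lei (2014), Scott (2019) obtains error $\delta_m^\kappa+(\log n/n)^{1/2}$ from an estimate of $\eta_P$ with sup-norm error $\delta_m$. He gives no lower bound. Section 4.2 identifies the best possible $\delta_m$ in our model.

**Rates for transfer learning.** Cai and Wei (2021) give minimax rates for the 0-1 loss under posterior drift, with comparable covariate densities and $\phi(1/2)=1/2$. Their main results concern $\beta\le1$. The closest model is that of Reeve, Cannings and Samworth (2021), who allow both shifts and impose smoothness only on the target. Condition (D) is their slope condition, required at every level rather than only at $1/2$. They use target labels and assume $\beta\le1$. See also Kpotufe and Martinet (2021) for covariate shift, and Fan, Gao and Klusowski (2023) for unreliable sources. By (1), the phenomenon studied here cannot appear when $\beta\le1$.

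**Unknown link functions.** Horowitz and Mammen (2007) obtain $L_2$ rates for models with smooth unknown links. Juditsky, Lepski and Tsybakov (2009) study sup-norm estimation of compositions in white noise. For a Lipschitz outer function, $1<\beta\le2$ and noise level $m^{-1/2}$, their minimax exponent is $\beta/(3\beta+d-1)$. With the slope condition (D), Theorem 4 gives the faster exponent $\beta/(2\beta+d)$ for $d\ge2$, and shows that it stops improving at $\beta=2$.

**Techniques.** Eliminating a monotone link by comparisons is the idea behind rank estimators (Han, 1987). Testing candidates on differences of their associated sets is in the spirit of Yatracos (1985). One of our three lower bounds is a standard hypercube construction, as in Audibert and Tsybakov (2007).

## 4 Estimators under Rough Drift

Higher-order smoothers use negative weights, which do not respect order. We instead use label averages with positive weights to test candidate models.

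### 4.1 Certified Candidates

Fix $s\in(0,\beta]$, let $m$ be large, and put
$$h=(A\log^2m/m)^{1/(2s+d)},\qquad \delta=L_1h^s .$$
Here $A$ is a large constant. The constant $L_1$ is chosen so that each $g\in H(s,dL)$ is within δ of its Taylor polynomial of degree $\lceil s\rceil-1$ at $x$, at all points within distance $\sqrt d\,h$ of $x$.

A *candidate* is a pair $(g,\psi)$ with $g\in H(s,dL)$ and $\psi:\mathbb R\to\mathbb R$ nondecreasing. A *ladder* is a sequence $S=(S_1,\dots,S_N)$ of disjoint Borel subsets of $\mathcal X$, called rungs, such that $N\le\delta^{-2}$ and $\mathrm{vol}(S_j)\ge c_1h^d/N$. The constant $c_1\le1$ is fixed in the appendix.

Split the source sample in half. On a given half, let $\bar Y(S_j)$ be the mean label in $S_j$ (zero if there is none), and put $T(S)=N^{-1}\sum_j\bar Y(S_j)$. A candidate *fits* $S$ if
$$\frac1N\sum_j\psi\big(\inf_{S_j}g-\delta\big)<T(S)<\frac1N\sum_j\psi\big(\sup_{S_j}g+\delta\big).\tag{2}$$

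Appendix A.1 constructs a nonrandom family $\mathcal S$ of at most $m^C$ ladders, whose rungs are thin slices of polynomials on small balls. A candidate is *consistent* if it fits all of $\mathcal S$ on the first half of the sample.

**Proposition 2.** *The first half of the sample determines a list $\mathcal L$ of at most $\exp(C\log^2m)$ open subsets of $\mathcal X$ with the following property, for a constant $K$. For every consistent $(g,\psi)$ and every $\sigma\in[-2,3]$, some $U\in\mathcal L$ satisfies*
$$\{g>\sigma+K\delta\}\subset U\subset\{g\ge\sigma-K\delta\}.\tag{3}$$

Each difference $U\setminus U'$ of sets in $\mathcal L$ with volume at least $c_1h^d$ is a ladder with one rung. A consistent candidate is *certified* if it fits all of these ladders on the second half of the sample.

**Proposition 3.** *There is a constant multiple $\Delta\ge(2K+1)\delta$ of δ such that the following hold.*

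*(i) Under (D), (H) and (O), the pair $(\eta_Q,\phi)$ is certified with probability at least $1-2e^{-\log^2m}$.*

*(ii) Let $(f,\varphi)$ and $(g,\psi)$ be certified, and let $t,\sigma\in[-1,2]$ satisfy $\varphi(t)\ge\psi(\sigma)$. Then the conflict set*
$$\{f>t+\Delta\}\cap\{g<\sigma-\Delta\}$$
*has volume less than $h^d$. If $s\le s_0$, it does not meet $\mathcal X_0$.*

The two conclusions of (ii) account for the terms $\gamma d/\kappa$ and $s_0$ in (1).

### 4.2 A result based on the source sample alone

For $x\in\mathcal X_0$, define
$$\widehat\eta_P(x)=\sup\{\psi(t):(g,\psi)\text{ certified},\ t<g(x)-2\Delta\},$$
or zero if no candidate is certified.

**Theorem 4.** *Assume (D), (H) and (O), and take $s=\min(\beta,s_0)$. With probability at least $1-2e^{-\log^2m}$,*
$$\phi(\eta_Q(x)-3\Delta)\le\widehat\eta_P(x)\le\phi(\eta_Q(x)+2\Delta)\qquad\text{for all }x\in\mathcal X_0 .$$
*In particular, for drifts with slope in $[2/3,2]$, the sup-norm error on $\mathcal X_0$ is at most $C(\log^2m/m)^{s/(2s+d)}$. Over this class of drifts, every estimator has sup-norm error at least $cm^{-s/(2s+d)}$ with probability at least $1/4$ in the worst case.*

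Thus $\widehat\eta_P$ correctly orders any two points of $\mathcal X_0$ whose target posteriors differ by more than $5\Delta$, even if φ jumps. The lower bound shows that sup-norm accuracy cannot yield Theorem 1 when both β and $\gamma d/\kappa$ exceed $s_0$.

### 4.3 A result using the unlabeled sample

Call $(U,U')\in\mathcal L^2$ a *bracket* if, for some certified $(g,\psi)$ and some $\sigma\in[0,1]$,
$$U\subset\{g>\sigma+\Delta\}\quad\text{and}\quad\{g\ge\sigma-\Delta\}\subset U'.$$
Let $\widehat Q$ be the empirical measure of the target sample. Choose a bracket minimizing
$$J(U,U')=|\widehat Q(U)-\alpha|+\widehat Q(U'\setminus U),$$
and output $\widehat G=U$. If there is no bracket, output the empty set. The construction depends on the data through finitely many counts, so it is measurable once ties are broken by a fixed rule.

**Theorem 5.** *Assume (D), (H), (M) and (O), and take $s$ as in (1). Then*
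$$\mathbb E\,Q_X(\widehat G\triangle G)\le C\big(\delta^\kappa+n^{-1/2}+n^{-1}\log^2m\big).$$
*If φ is known and only candidates with $\psi=\phi$ are used, the same bound holds with $s=\beta$.*

## 5 The Cost of Combining the Two Shifts

Comparing the two parts of Theorem 1 answers our question.

**Corollary 6.** *Unknown drift leaves the minimax exponent of $m$ unchanged if and only if $\beta\le\max(s_0,\gamma d/\kappa)$.*

Posterior drift alone has $Q_X=P_X$, and so falls under $\gamma=1$. When $s_0<\beta\le d/\kappa$, the classical rate is therefore attainable under either shift separately, but not under their unrestricted combination. For example, $\beta=d=10$ and $\kappa=1$ give the following rates, up to logarithms.

| Setting | Rate in $m$ |
|---|---|
| No drift, arbitrary $Q_X$ | $m^{-1/3}$ |
| Drift, bounded density ratio | $m^{-1/3}$ |
| Drift, $\gamma=1/2$ | $m^{-1/4}$ |
| Drift, arbitrary $Q_X$ in the interior | $m^{-1/7}$ |
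| Drift, arbitrary $Q_X$ on the cube | $m^{-1/12}$ |

## 6 Conclusions

The immunity of the CDR criterion extends to its learning rate exactly up to smoothness $\max(s_0,\gamma d/\kappa)$. Beyond that point, further smoothness of the target does not improve the exponent. Our estimators use the parameters of the model, and we make no claim of computational efficiency. Adaptation, efficient algorithms and the exact logarithmic factor remain open.

## Appendix A. Proofs

All polynomials have degree at most $\max(1,\lceil s\rceil-1)$. The constant $\rho\in(0,1/8]$ depends only on $d$ and $s$, and is fixed in A.2. The constants in A.1–A.3 do not depend on $A$, which is chosen last. We then take $m$ sufficiently large.

### A.1 The family of ladders

**Lemma 7.** *Let $r$ be continuously differentiable on $B(z,R)$, with $a=|\nabla r(z)|>0$ and $|\nabla r-\nabla r(z)|\le a/2$ there. For every interval $I\subset[r(z)-aR/8,\,r(z)+aR/8]$,*
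$$\mathrm{vol}\{y\in B(z,R):r(y)\in I\}\ge c_dR^{d-1}|I|/a,$$
*where $c_d\in(0,1]$ depends only on $d$.*

*Proof.* Let $e=\nabla r(z)/a$. If $v\perp e$ and $|v|\le R/4$, then $|r(z+v)-r(z)|\le aR/8$. Along the segment $z+v+te$, $|t|\le R/2$, the derivative of $r$ lies in $[a/2,3a/2]$. Hence $r$ covers $I$ on this segment, and takes values in $I$ on a part of length at least $2|I|/(3a)$. Integrate over $v$. ∎

Put $c_1=c_d\rho^d/256$. A *probe* is a triple $(z,r,N)$, where $B(z,2\rho h)\subset\mathcal X$, $r$ is a polynomial, and $1\le N\le\delta^{-2}$ is an integer. With $M=h|\nabla r(z)|$, we require
$$|\nabla r-\nabla r(z)|\le\tfrac12|\nabla r(z)|\ \text{ on }B(z,\rho h),\qquad N\ge\frac{\rho M}{256},\qquad |r(z)|+N+1\le\frac{\rho M}8 .\tag{4}$$

**Lemma 8.** *There is a nonrandom family $\mathcal S$ of at most $m^C$ ladders such that every probe $(z,r,N)$ has a matching $S\in\mathcal S$. That is, $S$ has length $N$, each $S_j$ lies in $B(z,2\rho h)$, and $|r-j|\le2$ on $S_j$.*

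*Proof.* By Lemma 7, the sets $\{y\in B(z,\rho h):j\le r(y)<j+1\}$, $1\le j\le N$, have volume at least $c_d\rho^{d-1}h^d/M\ge c_1h^d/N$. So every probe defines a ladder.

On $B(z,\rho h)$ we have $|r|\le2\rho M\le512\delta^{-2}$. Since $h\ge1/m$, the coefficients of $r$ are bounded by $m^C$. We can therefore select at most $m^C$ probes such that every probe $(z,r,N)$ has a selected probe $(z',r',N)$ with $|z-z'|\le\rho h$ and $\sup_{\mathcal X}|r-r'|\le1$. Let $\mathcal S$ consist of the ladders of the selected probes. ∎

### A.2 Proof of Proposition 2

Let $N$ range over the powers of two in $[1,\delta^{-2}]$, and let $i$ range over the integers with $|i|\le i_0$, a constant fixed below. Define
$$\Psi_{N,i}(\psi,\sigma)=\frac1N\sum_{j=1}^N\psi\big(\sigma+(iN+j)\delta\big).$$
The *signature* of $(\psi,\sigma)$ records, for each $(N,i)$, the set $\{S\in\mathcal S:T(S)>\Psi_{N,i}(\psi,\sigma)\}$. Given the data, each of these $O(\log m)$ sets has at most $|\mathcal S|+1$ possible values. So there are at most $\exp(C\log^2m)$ signatures.

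**Claim.** *Let $(f,\varphi)$ and $(g,\psi)$ be consistent, and let $t,\sigma\in[-2,3]$. If $(\varphi,t)$ and $(\psi,\sigma)$ have the same signature, then no $x$ satisfies both $f(x)>t+K\delta$ and $g(x)<\sigma-K\delta$.*

Given the claim, assign to each signature the union of the sets $\{g>\sigma+K\delta\}$ over all consistent $(g,\psi)$ and $\sigma\in[-2,3]$ with that signature. These unions form a list satisfying (3).

To prove the claim, suppose such an $x$ exists. Take a cube $I\subset\mathcal X$ of side $h$ containing $x$, and write $\|\cdot\|$ for the supremum norm on $I$. Let $p$ and $q$ be the Taylor polynomials at $x$ of $(f-t)/\delta$ and $(g-\sigma)/\delta$. Their errors on $I$ are at most 1. Put $u=(p+q)/2$ and $w=(p-q)/2$. Since $p(x)>K$ and $q(x)<-K$,
$$w(x)>K,\qquad |u(x)|\le w(x).$$

There is a point $z$ in the concentric cube of side $h/2$ with
$$|w(z)|\ge c\|w\|,\qquad|\nabla u(z)|\ge c\|\nabla u\|.$$
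Indeed, rescale $I$ to the unit cube. If $\nabla u\not\equiv0$, the product $|w||\nabla u|$ cannot vanish identically on the inner cube. By homogeneity and compactness, its maximum there is at least $c\|w\|\|\nabla u\|$, which gives both inequalities. If $\nabla u\equiv0$, apply the same argument to $|w|$ alone.

Choose a unit vector $e$ with $\nabla u(z)=|\nabla u(z)|e$, and set
$$r(y)=u(y)+\frac{|w(z)|}{4h}\,e\cdot(y-z),\qquad M=h|\nabla r(z)|=h|\nabla u(z)|+\frac{|w(z)|}4 .$$
Equivalence of norms on polynomials gives
$$h\|\nabla w\|\le C|w(z)|,\qquad h^2\|\nabla^2r\|\le CM,\qquad cK\le M\le C/\delta .$$
Also $|r(z)|\le|u(x)|+\sqrt d\,h\|\nabla u\|\le CM$.

Fix ρ small enough that the first condition of (4) holds and $|w-w(z)|\le|w(z)|/4$ on $B(z,2\rho h)\subset I$. On this ball we also have $|r-u|\le|w(z)|/4$. Then fix $K$ large enough that $\rho M\ge32$ and $|w(z)|\ge8$.

Let $N$ be the power of two in $(\rho M/64,\rho M/32]$, and let $i=\lfloor r(z)/N\rfloor$. Then $|i|$ is bounded by a constant, which we take as $i_0$. The triple $(z,r-iN,N)$ is a probe, because $N\le C/\delta\le\delta^{-2}$ and
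$$|r(z)-iN|+N+1\le3N\le\rho M/8 .$$
Let $S$ match it. If $w(z)>0$, then on $S_j$,
$$\frac{f-t}\delta\ge u+w-1\ge r+3\ge iN+j+1,\qquad \frac{g-\sigma}\delta\le u-w+1\le r-3\le iN+j-1 .$$
By (2), $\Psi_{N,i}(\varphi,t)<T(S)<\Psi_{N,i}(\psi,\sigma)$, so the signatures differ. If $w(z)<0$, the same argument applies with the candidates exchanged. ∎

### A.3 Proof of Proposition 3

*Part (i).* Fix a ladder and one half of the sample. Let $n_j$ be the number of observations in $S_j$. Then $\mathbb En_j\ge cmh^d/N\ge cmh^d\delta^2$. By Chernoff's bound, $n_j\ge\mathbb En_j/2$ for all $j$, except with probability $N\exp(-cmh^d\delta^2)$.

Condition on covariates for which this holds. Then $T(S)$ is a weighted sum of independent labels, and the squared weights sum to $N^{-2}\sum_j n_j^{-1}\le C/(mh^d)$. By (D), its mean lies inside the interval (2) for $(\eta_Q,\phi)$, at distance at least $\lambda\delta$ from both endpoints. Hoeffding's inequality bounds the probability that (2) fails by $2\exp(-cmh^d\delta^2)$.

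Now $mh^d\delta^2=L_1^2A\log^2m$. Each half of the sample tests at most $\exp(C\log^2m)$ ladders, chosen independently of that half. A union bound with $A$ large proves (i).

Part (ii) needs the following lemma. It is the only step of the upper bound that uses the value of $s_0$.

**Lemma 9.** *Let $s\le s_0$. There is a constant $K_2$ such that, for all consistent $(f,\varphi)$ and $(g,\psi)$ and all $x\in\mathcal X_0$,*
$$\mathrm{vol}\{y\in\mathcal X:|f(y)-f(x)|\le K_2\delta,\ |g(y)-g(x)|\le K_2\delta\}\ge h^d .$$

*Proof.* If $s\le1$, use a cube of side $h$ containing $x$. Otherwise we are in the interior case, $1<s\le2\le d$, and the Taylor polynomials are affine.

By symmetry, assume $a:=|\nabla f(x)|\ge|\nabla g(x)|$, and put $M=ah/\delta$. If $M\le M_0$, a constant, the cube still works with $K_2=\sqrt dM_0+1$. So assume $M>M_0$, where $M_0$ is taken large enough for the steps below.

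*Step 1: a large set on which $f$ is nearly constant.* Let $L_2$ be an $(s-1)$-Hölder constant for gradients of functions in $H(s,dL)$, and define $R$ by $a=2L_2R^{s-1}$. Since $a$ is bounded, we may enlarge $L_2$ so that always $R\le1/8$. On $B(x,R)$, both gradients are within $a/2$ of their values at $x$. Also $M=(2L_2/L_1)(R/h)^{s-1}$, so $R\ge h$.

Put $K_3=L_2/(c_dL_1)$ and
$$E=\{y\in B(x,R):|f(y)-f(x)|\le K_3\delta\}.$$
Since $aR\ge M\delta\ge8K_3\delta$, Lemma 7 and $s\le d$ give
$$\mathrm{vol}(E)\ge 2c_dK_3\delta R^{d-1}/a=h^sR^{d-s}\ge h^d .$$

*Step 2: $g$ is nearly constant on $E$.* Fix $y,y'\in E$. For $v\in\{y,y'\}$, write
$$\nabla g(v)=\theta_v\nabla f(v)+\nu_v,\qquad \nu_v\perp\nabla f(v),\qquad \ell_v(\xi)=\nabla f(v)\cdot(\xi-v)/\delta .$$
Then $|\theta_v|\le3$ and $h|\nabla\ell_v|\in[M/2,3M/2]$. Define
$$z_y=y-\frac h2\frac{\nu_y}{|\nu_y|},\qquad z_{y'}=y'+\frac h2\frac{\nu_{y'}}{|\nu_{y'}|},$$
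with $z_v=v$ if $\nu_v=0$. We have $\ell_v(z_v)=0$ and $B(z_v,2\rho h)\subset B(v,h)\subset\mathcal X$. Moreover, $\nu_y\cdot(\xi-y)\le0$ on $B(z_y,2\rho h)$, and $\nu_{y'}\cdot(\xi-y')\ge0$ on $B(z_{y'},2\rho h)$.

Let $N=\lceil\rho M/128\rceil$ and $K_4=2K_3+8$. Put $o=0$ if $\theta_{y'}\ge\theta_y$, and $o=-N$ otherwise. Then
$$(\theta_{y'}-\theta_y)(o+j)\ge0\qquad(1\le j\le N).\tag{5}$$
For large $M_0$ we have $2N+K_4+1\le\rho M/16$. Hence $(z_y,\ell_y-o-K_4,N)$ and $(z_{y'},\ell_{y'}-o,N)$ are probes. Let $S$ and $S'$ match them. Taylor expansion at $y$ and $y'$ gives
$$\begin{aligned}
f&\ge f(y)+(o+j+K_4-3)\delta,& g&\le g(y)+\big(\theta_y(o+j)+3K_4+7\big)\delta&&\text{on }S_j,\\
f&\le f(y')+(o+j+3)\delta,& g&\ge g(y')+\big(\theta_{y'}(o+j)-7\big)\delta&&\text{on }S'_j.
\end{aligned}$$

Since $f(y')\le f(y)+2K_3\delta$, we get $\inf_{S_j}f\ge\sup_{S'_j}f+2\delta$ for every $j$. Consistency of $(f,\varphi)$ then yields $T(S)>T(S')$.

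If $g(y')-g(y)\ge(3K_4+16)\delta$, then (5) gives $\inf_{S'_j}g\ge\sup_{S_j}g+2\delta$ for every $j$. Consistency of $(g,\psi)$ would yield $T(S')>T(S)$, a contradiction. So $g$ oscillates by at most $(3K_4+16)\delta$ on $E$. As $x\in E$, the lemma follows. ∎

*Part (ii).* Put $K_1=2K+1$ and $\Delta=(K_1+K_2)\delta$, taking $K_2=0$ if $s>s_0$. Apply (3) to $f$ at level $t+(K+1)\delta$ to obtain $U$, and to $g$ at level $\sigma-(K+1)\delta$ to obtain $U'$. Then
$$F:=\{f>t+K_1\delta,\ g<\sigma-K_1\delta\}\ \subset\ U\setminus U'\ \subset\ \{f\ge t+\delta,\ g\le\sigma-\delta\}.$$
If $\mathrm{vol}(U\setminus U')\ge c_1h^d$, both candidates fit this ladder. This gives $\varphi(t)<T(U\setminus U')<\psi(\sigma)$, contrary to assumption. Hence $\mathrm{vol}(F)<h^d$, and $F$ contains the conflict set.

If $s\le s_0$ and some $x\in\mathcal X_0$ lay in the conflict set, the set in Lemma 9 would be contained in $F$. This is impossible by comparing volumes. ∎

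### A.4 Proofs of the upper bounds

Work on the event that $(\eta_Q,\phi)$ is certified.

*Theorem 4.* The function $\widehat\eta_P$ is lower semicontinuous, hence Borel. The true candidate gives the lower inequality.

Suppose a certified $(g,\psi)$ had $\psi(g(x)-2\Delta)\ge\phi(\eta_Q(x)+2\Delta)$ at some $x\in\mathcal X_0$. Then $x$ would lie in the conflict set of $(g,\psi)$ and $(\eta_Q,\phi)$ at these two levels. Proposition 3(ii) excludes this, which proves the upper inequality.

*Theorem 5.* By (1), either $s\le s_0$ or $s\le\gamma d/\kappa$. In the first case, every conflict set has $Q_X$-measure zero. In the second, (O) bounds its measure by $Ch^{\gamma d}\le C\delta^\kappa$.

Let $\Gamma=\{|\eta_Q-\tau|\le2\Delta\}$, so that $Q_X(\Gamma)\le C\delta^\kappa$. Consider a bracket $(U,U')$ arising from $(g,\psi)$ and σ. If $\phi(\tau)\ge\psi(\sigma)$, then $G\setminus U'$ lies in the union of Γ and a conflict set. Otherwise, the same is true of $U\setminus G$. Thus every bracket satisfies
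$$\min\{Q_X(G\setminus U'),\,Q_X(U\setminus G)\}\le C\delta^\kappa.\tag{6}$$

Apply (3) to $\eta_Q$ at the levels $\tau\pm(\Delta+(K+1)\delta)$. This gives a bracket with $U_*\subset G\subset U'_*$ and $U'_*\setminus U_*\subset\Gamma$. Writing $\xi=|\widehat Q(G)-\alpha|$, the selected bracket therefore satisfies
$$J(U,U')\le\xi+2\widehat Q(\Gamma).\tag{7}$$

Let $Z$ be the maximum of 0, $\widehat Q(E)-2Q_X(E)$ and $Q_X(E)-2\widehat Q(E)$ over all sets $E$ of the form $V\setminus G$, $G\setminus V$ or $V\triangle G$ with $V\in\mathcal L$. Given the source sample, the binomial moment generating function shows that each of these variables $W$ has $\mathbb Ee^{nW/2}\le1$. Hence
$$\mathbb EZ\le 2n^{-1}\,\mathbb E\log(6|\mathcal L|+1)\le Cn^{-1}\log^2m .$$

For the selected bracket, (6) gives
$$\begin{aligned}
\widehat Q(U\triangle G)&=|\widehat Q(U)-\widehat Q(G)|+2\min\{\widehat Q(G\setminus U),\widehat Q(U\setminus G)\}\\
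&\le\xi+2J(U,U')+2\min\{\widehat Q(G\setminus U'),\widehat Q(U\setminus G)\}\\
&\le\xi+2J(U,U')+C\delta^\kappa+2Z .
\end{aligned}$$
Also $Q_X(U\triangle G)\le2\widehat Q(U\triangle G)+Z$. Take expectations, using (7) and $\mathbb E\xi\le n^{-1/2}$. Failure of certification adds at most $2e^{-\log^2m}\le C\delta^\kappa$.

Now let φ be known and $s=\beta$. The inequality $\phi(t)\ge\phi(\sigma)$ implies $t\ge\sigma$. Any two candidates have the same signature at level σ, so the claim in A.2 shows that every conflict set is empty. The rest of the argument is unchanged.

*Theorem 1.* Apply Theorem 5 to $\min\{m,\lceil n^{(2s+d)/(\kappa s)}\rceil\}$ of the source observations. The term involving $n^{-1}\log^2$ is then $O(n^{-1/2})$. If any observations are discarded, $\delta^\kappa$ is also $O(n^{-1/2})$. Bounded sample sizes are absorbed in $C$. ∎

### A.5 Proofs of the lower bounds

We use Assouad's lemma with Pinsker's inequality (Tsybakov, 2009, Chapter 2) in the following form. Let hypotheses be indexed by $\{\pm1\}^k$, with Kullback–Leibler divergence at most $1/2$ between the data laws of neighbors. Suppose the loss dominates a sum of $k$ nonnegative terms, where the $j$th depends only on the estimate and the $j$th sign, and its two values sum to at least ζ. Then the minimax risk is at least $k\zeta/4$.

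Let $P_X$ be uniform, and write $\mu_E$ for the uniform distribution on $E$. Let $x_0$ be the origin in the boundary case and the center of $\mathcal X$ in the interior case. Put $B_r=B(x_0,r)\cap\mathcal X$ and $r_0=1/20$.

Fix disjoint closed cubes $I_+,I_0,I_-\subset\mathcal X_0$ at positive distance from $B_{3r_0}$. Fix a smooth function $V$ with $|V|\le1$ that equals $\pm1$ on $I_\pm$ and vanishes on $I_0\cup B_{3r_0}$. Below, $a$ and $\varepsilon_0$ are small constants, and all posteriors lie in $[1/4,3/4]$. The divergence between two source samples is therefore at most $Cm$ times the squared $L_2$ distance between their posteriors.

**(a) The cost of the drift.** Put
$$s_1=\max(s_0,\gamma d/\kappa),\qquad\varepsilon=\varepsilon_0m^{-s_1/(2s_1+d)},\qquad t=\varepsilon^{s_0/s_1}\ge\varepsilon .$$
Let $w(x)=|x-x_0|^2$ if $s_0=2$, and $w(x)=\sum_i(x_i-x_{0,i})$ if $s_0=1$. In every case $|w(x)|\asymp|x-x_0|^{s_0}$ on $\mathcal X$.

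Take an odd integer $\ell\ge\beta+1$, and a smooth cutoff $W$ equal to 1 on $B_{2r_0}$ and to 0 outside $B_{3r_0}$. Take a smooth $\omega:\mathbb R\to[0,4]$ supported in $[-10,10]$, with $\omega(0)=4$ and $|\omega'|\le1/2$. Define
$$u=\frac{wW^\ell}t+\frac{V^\ell}\varepsilon,\qquad\chi_\pm(z)=z\pm\omega(z),\qquad u_\pm=\begin{cases}u&\text{on }B_{r_0},\\ \chi_\pm(u)&\text{elsewhere.}\end{cases}$$
The two hypotheses are
$$\eta_Q^\pm=\tfrac12+a\varepsilon u_\pm,\qquad\phi_\pm\big(\tfrac12+a\varepsilon z\big)=\tfrac12+a\varepsilon\chi_\pm^{-1}(z).$$
Both drifts have slope in $[2/3,2]$ and equal the identity away from $1/2$. So (D) holds.

*Smoothness.* Since $\varepsilon\le t$, the derivatives of $\varepsilon u$ up to order ℓ are uniformly bounded. Outside $B_{r_0/2}$ we can write $u=Z^\ell$, where
$$Z=t^{-1/\ell}w^{1/\ell}W+\varepsilon^{-1/\ell}V$$
is smooth, with derivatives of size $O(\varepsilon^{-1/\ell})$. The function $z\mapsto\omega(z^\ell)$ is smooth and compactly supported. By the chain rule, the derivatives of $\omega(u)$ up to order ℓ are $O(\varepsilon^{-1})$ outside $B_{r_0/2}$.

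For small $\varepsilon_0$, $\omega(u)$ vanishes on $B_{2r_0}\setminus B_{r_0/2}$, so the two pieces of $u_\pm$ join smoothly. Hence (H) holds for small $a$.

*The target marginal.* Let $E=\{|w|\le t\}\subset B_{r_0}$. Its volume is of order $t^{d/s_0}=\varepsilon^{d/s_1}$. Under both hypotheses, take
$$Q_X=\varepsilon^\kappa(\mu_E+\mu_{I_0})+(\alpha-\varepsilon^\kappa)\mu_{I_+}+(1-\alpha-\varepsilon^\kappa)\mu_{I_-}.$$
For every Borel set $F$,
$$\varepsilon^\kappa\mu_E(F)\le\varepsilon^\kappa\mu_E(F)^\gamma\le C\varepsilon^{\kappa-\gamma d/s_1}\mathrm{vol}(F)^\gamma\le C\,\mathrm{vol}(F)^\gamma .$$
The other components have bounded densities, so (O) holds.

We have $u_\pm=\pm4$ on $I_0$ and $|u_\pm|\le1$ on $E$. Both target posteriors equal $\frac12+a$ on $I_+$ and $\frac12-a$ on $I_-$. With $\tau_\pm=\frac12\pm2a\varepsilon$, the optimal sets are, up to $Q_X$-null sets,
$$G_+=I_+\cup I_0,\qquad G_-=I_+\cup E .$$
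Each has mass α. The distance $|\eta_Q^\pm-\tau_\pm|$ is at least $a/2$ on $I_+\cup I_-$, and at least $a\varepsilon$ on the remaining mass $2\varepsilon^\kappa$. So (M) holds for $b\ge2(2/a)^\kappa$.

*Indistinguishability.* Outside $B_{r_0}$, both source posteriors equal $\frac12+a\varepsilon u$. Inside, they equal $\frac12+a\varepsilon\chi_\pm^{-1}(w/t)$. They therefore differ only on $\{|w|\le10t\}$, and by at most $8a\varepsilon$. The divergence is at most $Cm\varepsilon^{2+d/s_1}\le1/2$.

Since $Q_X(G_+\triangle G_-)=2\varepsilon^\kappa$, the lemma with $k=1$ gives
$$\mathcal R_{m,n}\ge cm^{-\kappa s_1/(2s_1+d)}.$$

**(b) The classical term.** Let $\phi=\mathrm{id}$ and $\varepsilon=\varepsilon_0m^{-\beta/(2\beta+d)}$. Pack $I_0$ with $2k\asymp\varepsilon^{-d/\beta}$ disjoint cubes of side $\varepsilon^{1/\beta}$. In the $j$th cube, place a rescaled copy $v_j$ of a fixed smooth bump that equals 1 on the concentric cube of half the side. For $\xi\in\{\pm1\}^k$, let
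$$\eta_Q^\xi=\tfrac12+aV+a\varepsilon\sum_{j=1}^k\xi_j(v_{2j}-v_{2j-1}).$$
Spread target mass $2\varepsilon^\kappa$ uniformly over the half-size cubes, and give $I_\pm$ the masses used in (a). Then $Q_X$ has bounded density, (H) holds for small $a$, and (M) holds as before with $\tau=1/2$.

Changing one sign changes $G$ by mass $2\varepsilon^\kappa/k$, at divergence at most $Cm\varepsilon^{2+d/\beta}\le1/2$. Hence $\mathcal R_{m,n}\ge cm^{-\kappa\beta/(2\beta+d)}$.

**(c) The unlabeled sample.** Let $\phi=\mathrm{id}$, $\eta_Q=\frac12+aV$ and $\zeta=\varepsilon_0n^{-1/2}$. Give $(\mu_{I_+},\mu_{I_0},\mu_{I_-})$ the weights $(\alpha-\zeta,\zeta,1-\alpha)$ or $(\alpha,\zeta,1-\alpha-\zeta)$. The assumptions hold with $\tau=\frac12-\frac a2$ and $\tau=\frac12+\frac a2$, respectively.

The cube $I_0$ carries the same measure, of mass ζ, under both hypotheses, and belongs to $G$ only under the first. The divergence is at most $Cn\zeta^2\le1/2$. Thus $\mathcal R_{m,n}\ge cn^{-1/2}$.

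Since (1) reads $s=\min(\beta,s_1)$, parts (a)–(c) prove the lower bound of Theorem 1. Parts (b) and (c) prove it for $\phi=\mathrm{id}$.

Finally, consider Theorem 4. In (a) with $\gamma=0$, we have $\chi_+^{-1}(0)\le-8/3$ and $\chi_-^{-1}(0)\ge8/3$. The source posteriors therefore differ by more than $5a\varepsilon$ at $x_0$. In (b), neighboring hypotheses differ by at least $2a\varepsilon$ in sup norm. In both cases the data laws are within total variation $1/2$. So any estimator has error at least $a\varepsilon$, with probability at least $1/4$, under one of the two hypotheses. Taking the larger of the two values of ε gives the exponent with $s=\min(\beta,s_0)$. ∎
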